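\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\allowdisplaybreaks

\begin{document}
\title{On the maximal growth factor for Aasen's algorithm, up to a factor $n^{o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aasen's algorithm reduces a real symmetric matrix $A$ of order $n$ to a tridiagonal matrix $T$ with multipliers of modulus at most $1$. Feng and Lu bounded its growth factor by $2^{n-1}$. We prove that, in exact arithmetic and as $n\to\infty$, the supremum of the growth factor is $n^{\frac14\log_2 n+\frac14+\log_2 3+o(1)}$. Our upper and lower bounds differ by a factor $\exp(O((\ln\ln n)^3))$. For threshold pivoting with multipliers bounded by a fixed $\alpha\geqslant1$, the number $3$ is replaced by $\alpha(\alpha+2)$.
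\end{abstract}

\section{Introduction}

Given a real symmetric matrix $A$ of order $n$, Aasen's algorithm \cite{aasen} computes
$$PAP^T=LTL^T .$$
Here $P$ is a permutation matrix, $T$ is symmetric tridiagonal, and the unit lower triangular matrix $L$ satisfies $Le_1=e_1$ and $|l_{ij}|\leqslant1$. The error analysis involves the growth factor $\mx{T}/\mx{A}$, where $\mx{\cdot}$ is the largest modulus of an entry \cite{higham}. We also allow threshold pivoting with a parameter $\alpha\geqslant1$. It skips the interchange when the candidate pivot is, in modulus, at least $1/\alpha$ times the largest candidate, so that $|l_{ij}|\leqslant\alpha$. Let $g_n(\alpha)$ be the supremum of the growth factor, in exact arithmetic, over all nonzero real symmetric matrices of order $n$. The usual algorithm has $\alpha=1$.

Higham \cite{higham} gave the bound $g_n(1)\leqslant4^{n-2}$ and asked whether it can be attained. Cheng \cite{cheng} found growth $4$, $7.99$ and $14.61$ for $n=3,4,5$. Feng and Lu \cite{fenglu} proved $g_n(1)\leqslant2^{n-1}$, gave examples approaching this value for $n=4,5$, and showed that it is not tight for $n\geqslant6$. We know of no better published bound. For Gaussian elimination, quasi-polynomial upper bounds are due to Wilkinson \cite{wilkinson} for complete pivoting and to Foster \cite{foster} for rook pivoting. Shah and Urschel \cite{shah} recently proved that the maximal growth under both strategies is indeed quasi-polynomial.

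In this paper we prove that, for every fixed $\alpha\geqslant1$ and $n\to\infty$,
\begin{equation}\label{main}
g_n(\alpha)=n^{\frac14\log_2n+\frac14+\log_2\tau}\,\exp\!\big(O((\ln\ln n)^3)\big),\qquad \tau=\alpha(\alpha+2).
\end{equation}
Thus the exponential bound can be replaced by a quasi-polynomial one in which even the polynomial factor is sharp. The term $\log_2\tau$, which is $\log_23$ for the usual algorithm, is caused by the tridiagonal factor. A singular $2\times2$ block of $T$ combines two columns of $L$ into one column with multipliers as large as $\tau$, and the upper bound shows that no other configuration does better. For rook pivoting the same proof gives \eqref{main} without this term. The idea of bounding products of pivots by Hadamard's inequality comes from \cite{wilkinson,foster}. Other borrowed tools are credited where they are used.

Section \ref{sec:minors} splits $T$ into pieces and estimates the associated minors. Section \ref{sec:upper} derives the upper bound in \eqref{main}, Section \ref{sec:lower} constructs matching examples, and Section \ref{sec:end} concludes. We write $N=\ln n$ and take $n$ large. Implied constants depend only on $\alpha$. In Sections \ref{sec:minors} and \ref{sec:upper} we absorb $P$ into $A$ and scale so that $\mx{A}=1$.

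\section{Bounds on minors associated with $T$}\label{sec:minors}

We write $M_{R,R'}$ for a submatrix and $M_R=M_{R,R}$. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry for a vector, and the largest absolute row sum for a matrix. Let $\Sigma_j(M)$ be the sum of the moduli of all $j\times j$ minors of $M$, with $\Sigma_0=1$, and put
$$Z(M,\theta)=\sum_{j\geqslant0}\Sigma_j(M)\,\theta^{-j},\qquad\theta>0 .$$
A minor of $M+M'$ is a signed sum of products of complementary minors of $M$ and $M'$. Hence
\begin{equation}\label{submult}
Z(M+M',\theta)\leqslant Z(M,\theta)\,Z(M',\theta).
\end{equation}

To avoid boundary cases we add rows and columns numbered $0$ and $n+1$. They are zero in $A$ and $T$, and they are those of the identity in $L$.

Let $S\neq0$ be symmetric tridiagonal with zero first and last rows. Let $I=\{p+1,\dots,q-1\}$ be an interval of $m\geqslant1$ indices with $S_I$ nonsingular. The matrix $U=S_{:,I}S_I^{-1}$ is the identity in the rows $I$. Call its rows $p$ and $q$ respectively $x$ and $y$; its other rows vanish. The \emph{step} that eliminates $I$ is the splitting
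$$S=US_IU^T+S'.$$
The matrix $S'$ vanishes in the rows and columns $I$ and is tridiagonal on the remaining indices. There it differs from $S$ only in the entries
\begin{equation}\label{update}
\begin{gathered}
s'_{pp}=s_{pp}-s_{p,p+1}x_{p+1},\qquad s'_{qq}=s_{qq}-y_{q-1}s_{q-1,q},\\
s'_{pq}=s'_{qp}=-x_{q-1}s_{q-1,q}=-s_{p,p+1}y_{p+1}.
\end{gathered}
\end{equation}
Let $\nu(S)$ be the largest modulus of an off-diagonal entry. The first lemma provides a step that either is long or couples $I$ essentially to one side only.

\begin{lemma}\label{lem:step}
There is an absolute constant $C$ such that, for all sufficiently small $\eps>0$, every $S$ as above admits a step of one of the following types:
\begin{itemize}
\item left: $m\leqslant40$, $\|x\|_\infty\leqslant1+C\eps$ and $\|y\|_\infty\leqslant C\eps$;
\item right: $m\leqslant40$, $\|x\|_\infty\leqslant C\eps$ and $\|y\|_\infty\leqslant1+C\eps$;
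\item long: $m\geqslant20$.
\end{itemize}
Define its cost by $c=(1+\|x\|_1)(1+\|y\|_1)$ for the first two types and by $c=2^m$ for the third, and its weight by $\delta=(c^2|\det S_I|)^{1/m}$. The step and its type can be chosen so that
\begin{gather}
\eps^C\mx{S}\leqslant\delta\leqslant C\mx{S},\label{p1}\\
Z(US_IU^T,\theta)\leqslant\min\{1+\eps^{-C}\delta/\theta,\ \eps^{-C}+\delta/\theta\}^m\quad\text{for all }\theta>0,\label{p2}\\
\nu(S')\leqslant\nu(S),\qquad\|S'\|_\infty\leqslant\max\{\|S\|_\infty,\ 2\eps^{-2}\nu(S)\}.\label{p3}
\end{gather}
\end{lemma}

\begin{proof}
Assume $\mx{S}=1$. Start with the interval $B$ formed by the one or two indices of an entry of modulus $1$. Let $\beta$ always denote the product of the moduli of the superdiagonal entries of $S_B$, so that initially $\beta=1$. As long as $|B|\leqslant40$ and an entry joining $B$ to a neighbouring index exceeds $\eps^2\beta^2$ in modulus, add that index to $B$. At the end $\eps^{O(1)}\leqslant\beta\leqslant1$.

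\emph{Case 1: $|B|\leqslant40$ and $|\det S_B|\geqslant\eps\beta^2$.} Take $I=B$. Then $\|S_I^{-1}\|_2=O(\eps^{-1}\beta^{-2})$, so both $x$ and $y$ are $O(\eps)$. We count this as a right step.

\emph{Case 2: $|B|\leqslant40$ and $|\det S_B|<\eps\beta^2$.} Then $|B|\geqslant2$. Let $K$ be the adjugate of $S_B$ and $\kappa=\mx{K}$. The upper right entry of $K$ is $\pm\beta$, so $\kappa\geqslant\beta$. By Jacobi's identity,
$$K_{ii}K_{jj}-K_{ij}^2=\det S_B\,\det S_{B\setminus\{i,j\}}=O(\eps\kappa^2),\qquad i\neq j .$$
Hence $|K_{ii}|\geqslant(1-O(\eps))\kappa$ for some $i\in B$. Let $I$ be a nonempty one of the two intervals into which $i$ divides $B$. The product of their two determinants is $K_{ii}$, so $1/|\det S_I|=O(1/\beta)$. Since $(S_BK)_{I,i}=0$, row $i$ of $U$ is $-K_{i,I}/K_{ii}$, whose entries have modulus at most $1+O(\eps)$. The other neighbour of $I$ lies outside $B$, so its row of $U$ is $O(\eps^2\beta)$. This is a left or a right step.

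\emph{Case 3: $|B|=41$.} Put $\theta_0=3^{-39}\beta/2$ and $\tilde S=S/\theta_0$. Choose an index set $J$, possibly empty, that maximizes $|\det\tilde S_J|$. We use an argument of Mehrmann and Poloni \cite{mp}. By Tucker's formula for principal pivot transforms \cite{tsat}, the principal minor on a set $R$ of the symmetric matrix
$$\begin{pmatrix}-\tilde S_J^{-1}&\tilde S_J^{-1}\tilde S_{J,J^c}\\ \tilde S_{J^c,J}\tilde S_J^{-1}&\tilde S_{J^c}-\tilde S_{J^c,J}\tilde S_J^{-1}\tilde S_{J,J^c}\end{pmatrix}$$
is $\pm\det\tilde S_{J\triangle R}/\det\tilde S_J$, which has modulus at most $1$. Taking $|R|\leqslant2$ shows that all entries have modulus at most $\sqrt2$.

Suppose that $i<j$ are successive elements of $B\setminus J$. The $(i,j)$ entry of the Schur complement of $S_J$ in $S$ then has modulus
$$\frac{|s_{i,i+1}\cdots s_{j-1,j}|}{|\det S_{\{i+1,\dots,j-1\}}|}\geqslant3^{-39}\beta=2\theta_0,$$
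a contradiction. Hence $|B\setminus J|\leqslant1$, and $J$ has a maximal interval $I$ with $m\geqslant20$. This is our long step. The matrix $S_J$ is block diagonal over the maximal intervals of $J$, so
\begin{equation}\label{long}
\begin{gathered}
\|x\|_\infty,\|y\|_\infty\leqslant\sqrt2,\qquad|s'_{pq}|\leqslant\sqrt2\,\theta_0,\\
\theta_0^{\,m-|R|}\,|\det S_R|\leqslant|\det S_I|\quad\text{for all }R\subseteq I .
\end{gathered}
\end{equation}

In all three cases $\eps^{O(1)}\leqslant|\det S_I|^{1/m}\leqslant3$ and $1\leqslant c^{1/m}=O(1)$, which gives \eqref{p1}.

To prove \eqref{p2}, put $M=US_IU^T$. This matrix has rank $m$ and at most $m+2$ nonzero rows, each with absolute sum $O(1)$. Since $\binom{m+2}{j}\leqslant3^j\binom mj$ for $j\leqslant m$,
\begin{equation}\label{low}
\Sigma_j(M)\leqslant\binom mj\,O(1)^j .
\end{equation}
Next put $\bar c=(1+\|x\|_1)(1+\|y\|_1)$. The moduli of the $j\times j$ minors in any $j$ fixed columns of $U$ sum to at most $\bar c$. So $\Sigma_j(M)\leqslant\bar c^{\,2}\Sigma_j(S_I)$ by the Cauchy--Binet formula. We claim that
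\begin{equation}\label{high}
\Sigma_j(M)\leqslant\binom mj\,\delta^m\,\eps^{-O(m-j)} .
\end{equation}
In Cases 1 and 2 this follows from $c=\bar c$, from $\binom mj\leqslant40^{m-j}$ and from $\Sigma_j(S_I)\leqslant\binom mj^2|\det S_I|\,\|S_I^{-1}\|_2^{m-j}$. In Case 3 let $Q_j$ be the sum of the squares of the $j\times j$ minors of $S_I$. By \eqref{long},
$$\sum_jQ_j\theta_0^{2(m-j)}=|\det(S_I+\mathrm i\theta_0\Id)|^2\leqslant4^m(\det S_I)^2 .$$
Therefore $\Sigma_j(S_I)\leqslant\binom mjQ_j^{1/2}\leqslant\binom mj2^m|\det S_I|\,\theta_0^{j-m}$. Also $\bar c^{\,2}\leqslant(1+\sqrt2m)^4\leqslant2^m$, because $m\geqslant20$. This proves \eqref{high}. Now \eqref{p2} follows from \eqref{p1}, \eqref{low}, \eqref{high} and the binomial theorem.

Finally we prove \eqref{p3}. In Cases 1 and 2 one of $x,y$ is $O(\eps)$, so \eqref{update} gives $|s'_{pq}|\leqslant\nu(S)$. In Case 3, $|s'_{pq}|\leqslant\beta\leqslant\nu(S)$. If $\nu(S)\leqslant\eps^2$, then $I=B$ is a single index and $|x|+|y|\leqslant1$, so no absolute row sum increases. Otherwise $\|S'\|_\infty\leqslant1+4\nu(S)\leqslant2\eps^{-2}\nu(S)$.
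\end{proof}

Apply the lemma to $T$, then to the tridiagonal matrix that remains, and so on until the remainder is zero. This gives $T=T_1+T_2+\cdots$, where $T_t$ is the term $US_IU^T$ of step $t$. Let $m_t$ and $\delta_t$ be its size and weight. Let $u_1,u_2,\dots$ list the numbers $\ln\delta_t$ in order, each repeated $m_t$ times; the list has at most $n$ terms. We call the numbers $m_1+\dots+m_t$, $t\geqslant1$, \emph{breakpoints}.

The next lemma accounts for the factor $\alpha+2$ in $\tau$.

\begin{lemma}\label{lem:minor}
If $k=m_1+\dots+m_t$, then $L(T_1+\dots+T_t)L^T$ has a $k\times k$ minor of modulus at least $(\alpha+2+O(\eps))^{-2k}\,e^{u_1+\dots+u_k}$.
\end{lemma}

\begin{proof}
Let $E$ be the set of indices eliminated in the first $t$ steps, and $V=T_{:,E}T_E^{-1}$. By the quotient property of Schur complements, $T_1+\dots+T_t=VT_EV^T$, and $\det T_E$ is the product of the determinants $\det S_I$ of these steps.

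Consider a maximal interval $\{p+1,\dots,q-1\}$ of $E$, of length $m$, and put $B=\{p,\dots,q-1\}$. The corresponding columns of $V$ vanish above row $p$. In the rows $B$ they form a matrix $\binom v{\Id}$, where $v$ is a row vector. So the same columns of $LV$ vanish above row $p$ and equal $L_B\binom v{\Id}$ in the rows $B$. Since $\det L_B=1$, the $m\times m$ minors of this block are, up to sign, the entries of
$$w=(1,-v)L_B^{-1}.$$
The sets $B$ of different intervals are disjoint. Deleting a suitable row from each gives a block triangular $k\times k$ submatrix of $LV$ with determinant $\pm\prod\|w\|_\infty$. Hence $LVT_EV^TL^T$ has a minor of modulus $|\det T_E|\prod\|w\|_\infty^2$. Let $\Gamma$ be the product of the costs of the steps inside the interval. By the definition of the weights, it suffices to prove
\begin{equation}\label{goal}
\Gamma\leqslant(\alpha+2+O(\eps))^m\,\|w\|_\infty .
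\end{equation}

Put $r=|v_{q-1}|$. The last and the first coordinates of $wL_B=(1,-v)$ give
\begin{equation}\label{w}
r=|w_{q-1}|\leqslant\|w\|_\infty,\qquad1\leqslant(1+\alpha(m-1))\|w\|_\infty+\alpha r\leqslant(1+\alpha m)\|w\|_\infty .
\end{equation}
A step of size $m'$ has cost at most $(1+O(\eps))2^{m'}$, so $\Gamma\leqslant(2+O(\eps))^m$. If $m\geqslant4$, the first four terms of the binomial expansion give $(1+\alpha/2)^m\geqslant1+\alpha m$, and \eqref{goal} follows.

Let $m\leqslant3$. Then no step inside the interval is long. Consider, in order, those steps inside the interval whose right neighbour is $q$. Let $r_1,r_2,\dots$ be the moduli of the last entries of their vectors $x$, so that $r_j\leqslant1+O(\eps)$. By \eqref{update}, applied step by step, the final $(p,q)$ entry has modulus $|t_{q-1,q}|\prod r_j$. Applied to the whole interval at once, \eqref{update} gives the value $|t_{q-1,q}|\,r$. For fixed index sets neither $r$ nor the $r_j$ depend on $t_{q-1,q}$, so $r=\prod r_j$ even if this entry vanishes.

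If one of these steps is a right step, then $r=O(\eps)$. In that case \eqref{goal} follows from \eqref{w}, because $1+\alpha(m-1)\leqslant(1+\alpha/2)^m$ for $m\leqslant3$ and $\alpha\geqslant1$.

Otherwise all of them are left steps. If the $j$th has size $m'$, its cost is at most
$$(1+O(\eps))(m'+r_j)\leqslant(1+O(\eps))\,2^{m'-1}(1+r_j).$$
Since $(1+a)(1+b)\leqslant2(1+ab)$ for $a,b\in[0,1]$, we obtain with \eqref{w}
$$\Gamma\leqslant(1+O(\eps))\,2^{m-1}(1+r)\leqslant(1+O(\eps))\,2^{m-1}(2+\alpha m)\|w\|_\infty .$$
Bernoulli's inequality gives $2^{m-1}(2+\alpha m)\leqslant(2+\alpha)^m$, which proves \eqref{goal}.
\end{proof}

We shall bound the same minor from above by the following lemma.

\begin{lemma}\label{lem:had}
Let $A_0$ be $k\times k$ with $\mx{A_0}\leqslant1$, and let $X,Y$ have $k$ rows and entries of modulus at most $\alpha$. For every $M$ of compatible size and every $\theta>0$,
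$$|\det(A_0-XMY^T)|\leqslant(\alpha^2k\theta)^k\,e^{1/\theta^2}\,Z(M,\theta).$$
\end{lemma}

\begin{proof}
We have
$$\det(A_0-XMY^T)=\sum_{j=0}^k\ \sum_{|R|=|R'|=j}\det M_{R,R'}\,\det\begin{pmatrix}A_0&X_{:,R}\\(Y_{:,R'})^T&0\end{pmatrix}.$$
For nonsingular $A_0$ this is the Cauchy--Binet expansion of $\det A_0\det(\Id-MY^TA_0^{-1}X)$, and the general case follows by continuity. Take QR factorizations of $X_{:,R}$ and $Y_{:,R'}$, and put $l=k-j$. Up to sign, the bordered determinant is the product of the determinants of the two triangular factors and of an $l\times l$ matrix of Frobenius norm at most $k$. By Hadamard's inequality and the inequality of the means, its modulus is at most
$$(\alpha^2k)^j(k^2/l)^{l/2}\leqslant(\alpha^2k)^k\,l^{-l/2}\leqslant(\alpha^2k)^k\,\theta^{k-j}e^{1/\theta^2}.$$
Here powers with exponent $0$ equal $1$. Summation completes the proof.
\end{proof}

\section{Growth factor upper bound for Aasen's algorithm}\label{sec:upper}

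Take $\eps=1/N$ in Section \ref{sec:minors}. By \eqref{p3}, every matrix that follows $S$ in the elimination has entries of modulus at most $2\eps^{-2}\mx{S}$. Together with \eqref{p1}, this gives a number $W\geqslant1$ with $W=O(\ln N)$, $e^W\geqslant\eps^{-C}$ and
\begin{equation}\label{mono}
\ln\mx{T}\leqslant u_1+W,\qquad u_j\leqslant u_i+W\quad(i\leqslant j).
\end{equation}
We have $L(T_1+\dots+T_t)L^T=A-L(T_{t+1}+\cdots)L^T$. Combine Lemmas \ref{lem:minor} and \ref{lem:had} with \eqref{submult} and \eqref{p2}, taking $\theta=e^\ell$. For every breakpoint $k$ and every real $\ell$ we get
\begin{equation}\label{key}
\sum_{i\leqslant k}u_i\leqslant k\ln(\tau_1^2k)+k\ell+e^{-2\ell}+\sum_{i>k}\psi(u_i-\ell),
\end{equation}
where $1\leqslant\tau_1=\tau+O(1/N)$ and
$$\psi(u)=\max\{u,0\}+\ln(1+e^{W-|u|}).$$
The rest of this section uses only \eqref{mono} and \eqref{key}. We compare the partial sums of the $u_i$ with a concave function and apply \eqref{key} at a point of contact.

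Put $\sigma=5W$ and $\omega=100W$. For $t\geqslant0$ and $x\geqslant1$ define
$$h(t)=\frac{t^2}{4\ln2}+\Big(\log_2\tau_1-\frac14\Big)t+\omega^2\ln\Big(1+\frac t\omega\Big),\qquad F(x)=x\,(\lambda-h(\ln x)).$$
Here $\lambda$ is the least number such that $u_1+\dots+u_j\leqslant F(j)$ at all breakpoints $j$. From now on $k$ is a breakpoint at which equality holds. We shall prove
\begin{equation}\label{lambda}
\lambda\leqslant h(N)+N/2+O(W).
\end{equation}

The function $h$ is increasing, and $h(0)=0$. Moreover $F''(x)=-\phi(\ln x)/x$, where
$$\phi(t)=h'(t)+h''(t)=\frac{t+1}{2\ln2}+\log_2\tau_1-\frac14+\frac{\omega^2}{t+\omega}-\frac{\omega^2}{(t+\omega)^2}.$$
The last two terms add up to at least $\frac{\omega^2}{2(t+\omega)}\geqslant\frac{\omega-t}2$. It follows that
\begin{equation}\label{phi}
\phi(t)\geqslant(t+\omega)/5\geqslant4\sigma,\qquad\text{and also}\quad|\phi'(t)|\leqslant1 .
\end{equation}
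So $F$ is concave. The partial sums are linear between breakpoints, and therefore $u_1+\dots+u_j\leqslant F(j)$ for all indices $j\geqslant k$.

Let $\chi(u)=u$ for $u\geqslant-W$ and $\chi(u)=0$ otherwise. Given a real $y$, let $j$ be the last index beyond $k$ with $u_j>y$, or $j=k$ if there is none. By \eqref{mono}, $\chi(u_i-y)=u_i-y$ for $k<i\leqslant j$, while $\chi(u_i-y)\leqslant0$ for $i>j$. Hence
\begin{equation}\label{chi}
\sum_{i>k}\chi(u_i-y)\leqslant\max_{k\leqslant j\leqslant n}\big(F(j)-jy\big)-F(k)+ky .
\end{equation}

Next we compare $\psi$ with $\chi$. Let $\zeta$ be a random variable with density $e^{-|z|/\sigma}/(2\sigma)$. Then
\begin{equation}\label{psi}
\psi(u)\leqslant\chi(u)+3W,\qquad\psi(u)\leqslant\mathbb E\,\chi(u-\zeta).
\end{equation}
Indeed, $\ln(1+e^{W-|u|})$ is at most $W-|u|+\ln2$ for $|u|\leqslant W$, and at most $e^{W-|u|}$ otherwise. In both cases it is at most $2We^{-|u|/\sigma}$. This gives the first inequality. The second follows from the same bound and
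\begin{align*}
\mathbb E\,\chi(u-\zeta)&=u+\frac{\sigma+W}2\,e^{-(u+W)/\sigma}&&(u\geqslant0),\\
\mathbb E\,\chi(u-\zeta)&\geqslant\int_{-W}^\infty\frac z{2\sigma}\,e^{(u-z)/\sigma}\,dz=\frac{\sigma-W}2\,e^{(u+W)/\sigma}&&(u\leqslant0).
\end{align*}

\emph{Suppose first that $k\leqslant0.7n$.} Put $t=\ln(2k)$, $\ell=F'(2k)$ and $G(y)=\max_{x\geqslant1}(F(x)-xy)$, so that $G(\ell)=F(2k)-2k\ell$. The function $G$ is continuously differentiable, and it is linear for $y\geqslant F'(1)$. For $y=F'(x)$ with $x>1$ we have $G''(y)=x/\phi(\ln x)$, and \eqref{phi} gives
$$|(\ln G'')'|=|1-\phi'/\phi|/\phi\leqslant1/(2\sigma).$$
Hence $G''(\ell+z)\leqslant2ke^{|z|/(2\sigma)}/\phi(t)$ for almost all $z$. Two integrations by parts give
$$\mathbb E\,G(\ell+\zeta)-G(\ell)=\sigma^2\,\mathbb E\,G''(\ell+\zeta)\leqslant\frac{4\sigma^2k}{\phi(t)}\leqslant\frac{\omega^2k}{20(t+\omega)} .$$
Put $y=\ell+\zeta$ in \eqref{chi} and take expectations. With \eqref{key} and \eqref{psi}, this yields
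$$2F(k)-F(2k)-k\ln(\tau_1^2k)\leqslant e^{-2\ell}+\frac{\omega^2k}{20(t+\omega)} .$$
By the choice of $h$, the left side equals
$$2k\omega^2\ln\frac{t+\omega}{t+\omega-\ln2}\geqslant\frac{2k\omega^2\ln2}{t+\omega}.$$
Thus $e^{-2\ell}\geqslant k\omega^2/(t+\omega)\geqslant e^t/t$. Since $\ell=\lambda-h(t)-h'(t)$, we obtain
$$\lambda\leqslant h(t)+h'(t)-\tfrac12t+\tfrac12\ln t .$$
The right side increases with $t$, and $t\leqslant N+\ln1.4$. So
$$\lambda\leqslant h(N)+\Big(\frac{1+\ln1.4}{2\ln2}-\frac12\Big)N+\frac12\ln N+O(W).$$
The coefficient of $N$ is less than $0.47$, and \eqref{lambda} follows.

\emph{Suppose now that $k=\xi n$ with $0.7<\xi\leqslant1$.} Write $\lambda=h(N)+N/2+\lambda_0$ and take $\ell=-N/2$. If $F'(n)<\ell$, then $\lambda_0<h'(N)-N\leqslant O(W)$. Otherwise the maximum in \eqref{chi} with $y=\ell$ is attained at $j=n$. Then \eqref{key} and the first inequality in \eqref{psi} give
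$$2F(k)-F(n)\leqslant kN+(2k-n)\ell+O(Wn)=nN/2+O(Wn).$$
Since $h(N)-h(\ln k)\geqslant-\frac12N\log_2\xi-O(1)$, this implies
$$(2\xi-1)\lambda_0+(\xi-1-\xi\log_2\xi)N\leqslant O(W).$$
The coefficient of $N$ is concave in $\xi$ and vanishes at $\frac12$ and at $1$, so it is nonnegative. This proves \eqref{lambda} in the second case too.

At the first breakpoint the definition of $\lambda$ gives $u_1\leqslant\lambda$. Also $\omega^2\ln(1+N/\omega)=O(\ln^3N)$. So \eqref{mono} and \eqref{lambda} yield the following theorem.

\begin{theorem}\label{th:upper}
Fix $\alpha\geqslant1$ and put $\tau=\alpha(\alpha+2)$. Let $A=LTL^T$ be real of order $n$, with $T$ symmetric tridiagonal, $L$ unit lower triangular and $|l_{ij}|\leqslant\alpha$. Then, as $n\to\infty$,
$$\mx{T}\leqslant n^{\frac14\log_2n+\frac14+\log_2\tau}\exp\!\big(O((\ln\ln n)^3)\big)\,\mx{A}.$$
\end{theorem}

\section{Examples matching the upper bound}\label{sec:lower}

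We build the examples by repeatedly doubling the order of a matrix. A constant factor lost at each doubling would change the exponent in \eqref{main}. So we need matrices with orthonormal rows whose products have entries as small as possible up to a factor $1+o(1)$. Exact equality would require three real mutually unbiased bases, which exist only in square dimensions \cite{boykin}, and doubling does not preserve squares. We therefore pad the dimension slightly at every doubling. Apart from $n,N,\alpha,\tau$, the notation of this section is independent of the previous two.

For an odd prime $p$, let $Q$ be the matrix of Legendre symbols $\big(\frac{a-b}p\big)$, $a,b\in\mathbb F_p$, and let $\mathbf 1$ be the matrix of ones. The classical identities $QQ^T=p\,\Id-\mathbf 1$ and $Q\mathbf 1=0$ \cite{paley} show that $p^{-1/2}Q+p^{-1}\mathbf 1$ is orthogonal. Its entries have modulus at most $\gamma_p=p^{-1/2}+p^{-1}$. Placing a copy of it on each line of slope $j$ in $\mathbb F_p^2$ gives an orthogonal matrix $B^p_j$ of order $p^2$, each column of which is supported on such a line. This is the construction of Wocjan and Beth \cite{wb}; approximate real versions appear in \cite{kumar}. If a row vector $z$ is supported on a line that is vertical or has a slope other than $j$, then
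\begin{equation}\label{line}
\|zB_j^p\|_\infty\leqslant\gamma_p\|z\|_\infty .
\end{equation}
So the matrices $R^p_{ij}=(B_i^p)^TB_j^p$ satisfy $R^p_{ij}R^p_{jl}=R^p_{il}$, and $\mx{R^p_{ij}}\leqslant\gamma_p^2$ for $i\neq j$ in $\mathbb F_p$.

Put $\eps=N^{-5}$. By Hoheisel's theorem \cite{hoheisel}, there is $\vartheta<1$ such that $[x,x+x^\vartheta]$ contains a prime for all large $x$. Hence there is $x_0$ with $\eps^{-2}\leqslant x_0\leqslant N^{O(1)}$ such that $[x,(1+\eps)x]$ contains a prime whenever $x\geqslant x_0$. Fix an odd integer $r$ and primes $p,q$ with
$$x_0^2\leqslant2^r\leqslant4x_0^2,\qquad2^r\leqslant p^2\leqslant q\leqslant(1+\eps)^32^r ,$$
and put $d=2^{r-1}p^2=N^{O(1)}$. Let
$$H_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H=H_2^{\otimes(r-1)},\qquad\Delta=\operatorname{diag}(1,1,1,-1)^{\otimes(r-1)/2}.$$
Then
\begin{equation}\label{renew}
\text{every row of $H\Delta H\Delta$ is, up to sign, a row of $H$.}
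\end{equation}
It suffices to check this in order $4$, where the rows of $2H\Delta H\Delta$ are $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(-1,1,1,-1)$. Finally, put $E_\pm=(\Id,\ \pm\Id)/\sqrt2$, of whatever size is required.

\begin{lemma}\label{lem:chain}
Let $s,k$ be integers with $1\leqslant s\leqslant N$ and $k\geqslant d^{2s}$. There are matrices $U_j\in\mathbb R^{k_j\times k_j'}$, $0\leqslant j\leqslant s$, with orthonormal rows and
$$k_0=k,\qquad k_j\leqslant k_j'\leqslant(1+O(\eps))k_j,\qquad k_{j+1}=2k_j',$$
that have the following properties. For $i<j$ put
$$V^\pm_{ij}=U_iE_\pm U_{i+1}E_-U_{i+2}\cdots E_-U_j .$$
\begin{enumerate}
\item[(a)] The entries of $U_j$, $V^+_{ij}$ and $V^-_{0j}$ have modulus at most $(1+O(N\eps))/\sqrt{k_j'}$.
\item[(b)] The entries of $V^-_{ij}$ have modulus at most $2^{-s}\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $p_0$ with $k\leqslant p_0^2d^s\leqslant(1+\eps)^2k$, so that $p_0\geqslant d^{s/2}$. All of $p_0,p,q$ exceed $s+1$. We construct $U_0$ of order $p_0^2d^s$ and delete its surplus rows at the end. Set
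$$U_j=\Pi_j\,\big(U_j^{(0)}\otimes U_j^{(1)}\otimes\dots\otimes U_j^{(s)}\big),$$
where $U_j^{(0)}=R^{p_0}_{j,j+1}$ and, for $1\leqslant t\leqslant s$,
$$U_j^{(t)}=\begin{cases}(\Delta H)\otimes R^p_{j,j+1},&j<t,\\(H\otimes H_2\otimes\Id_{p^2})\,\iota\,B^q_{t+1},&j=t,\\R^q_{j,j+1},&j>t.\end{cases}$$
Here $\iota$ regards a row vector of length $2^r\cdot p^2$ as a function on a $2^r\times p^2$ rectangle in $\mathbb F_q^2$ and extends it by zero.

Multiplication by $E_\pm$ between $U_{j-1}$ and $U_j$ tensors a row vector with a row of $H_2$. We assign this new binary index to factor $t=j$, in the position of $H_2$. The sizes then agree, and $k_j'/k_j=q^2/(2^rp^2)=1+O(\eps)$ for $j\geqslant1$.

The $\Pi_j$ are permutation matrices, with $\Pi_0=\Id$ and $\Pi_1=\Id$. For $j\geqslant2$, let $\Delta_j$ be the diagonal sign matrix on the column indices of $U_{j-1}$ that acts as $\Delta\otimes\Id$ in the factors $t\geqslant j$ and as the identity in the others. Let $\Pi_j$ flip the new binary index exactly where $\Delta_j$ has the entry $-1$. Then
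$$E_+\Pi_j=E_+,\qquad E_-\Pi_j=\Delta_jE_-\qquad(j\geqslant2).$$
Consequently every row of $U_j$ or $V^\pm_{ij}$ is a Kronecker product of $s+1$ unit vectors. For $V^\pm_{ij}$, factor $0$ is a row of $R^{p_0}_{i,j+1}$, with entries of modulus at most $\gamma_{p_0}^2\leqslant2d^{-s/2}\leqslant2^{-s}\eps$. This proves (b).

For (a), it suffices to show that each factor has entries of modulus at most $1+O(\eps)$ divided by the square root of its length. We treat $U_j$ as the case $i=j$. Factor $0$ and the factors $1\leqslant t<i$ are rows of $R^{p_0}_{i,j+1}$ and $R^q_{i,j+1}$, so they have this property. Factor $t=i\geqslant1$ is $zB^q_{j+1}$, where $z$ is supported on a line of slope $0$ and $\|z\|_\infty=2^{-r/2}$. By \eqref{line} its entries have modulus at most $(1+O(\eps))/q$.

Let $t>i$. In the products named in (a), no sign matrix appears between $U_i$ and $U_{i+1}$, and $\Delta_l$ appears before each later $U_l$. By \eqref{renew} and induction, for $i<l\leqslant\min\{j,t\}$ the vector multiplied by $U_l^{(t)}$ is
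$$\pm(\text{a row of }H)\otimes(\text{a row of }R^p_{il}),$$
with a row of $H_2$ inserted when $l=t$. If $j<t$, then \eqref{renew} bounds the final entries by $2^{-(r-1)/2}\gamma_p^2=(1+O(\eps))/\sqrt d$. If $j\geqslant t$, the symmetric orthogonal matrix $H\otimes H_2$ turns its own row into a coordinate vector. So the final factor is $zB^q_{j+1}$, where $z$ is supported on a vertical line and $\|z\|_\infty\leqslant\gamma_p^2$. By \eqref{line} its entries have modulus at most $\gamma_p^2\gamma_q=(1+O(\eps))/q$.
\end{proof}

\paragraph{The sizes.}
Choose $J$ with $2d^2\leqslant2^{-J}n<4d^2$, and let $k_0=\lfloor(1-3/N)2^{-J}n\rfloor$. We obtain $U_0,\dots,U_{J-1}$ by concatenating chains from Lemma \ref{lem:chain}. A chain that starts at level $i$ uses $k=k_i$ and $s=\lfloor\ln k_i/(2\ln d)\rfloor$. The next chain starts at level $i+s+1$ with $k_{i+s+1}=2k'_{i+s}$, and the last chain is cut off at level $J-1$. Thus
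$$2^jk_0\leqslant k_j\leqslant(1+O(N\eps))\,2^jk_0 .$$
Each complete chain multiplies $\ln k_i$ by at least $1+\ln2/(2\ln d)$. Hence there are $O(\ln^2N)$ chains.

Put $\gamma=1+N^{-3}$. Let $b_j=1/(4\sqrt N)$ if a chain starts at level $j$, and $b_j=1$ otherwise. Let $\tau_j=\tau$ if $k_j\leqslant n/(3N)$, and $\tau_j=1$ at the remaining $O(\ln N)$ levels. Finally, let
$$a_j=\tau_j\sqrt{k_j}/\gamma,\qquad\eta_j=b_j/(2a_j)\leqslant k_j^{-1/2}\leqslant\eps .$$

\paragraph{The doubling.}
Start with the row vector $Y_0=k_0^{-1/2}e_1^T$ of length $k_0$, and with $\Lambda_0=\Id$ and $c_0=k_0$. Define
$$Y_{j+1}=\begin{pmatrix}U_jE_++\eta_j\Lambda_jU_jE_-\\b_jY_jU_jE_-\end{pmatrix},\qquad\Lambda_{j+1}=\begin{pmatrix}\Id&0\\0&-\Id\end{pmatrix},\qquad c_{j+1}=-\frac{c_j}{a_jb_j},$$
and let $M_j=c_jY_j\Lambda_jY_j^T$. Then $M_0=(1)$. Since $E_\pm\Lambda_{j+1}E_\pm^T=0$ and $E_+\Lambda_{j+1}E_-^T=\Id$,
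\begin{equation}\label{double}
\begin{aligned}
M_{j+1}&=-\frac{c_j}{a_j}\begin{pmatrix}\Lambda_j/a_j&Y_j^T\\Y_j&0\end{pmatrix}\\
&=\begin{pmatrix}\Id&0\\a_jY_j\Lambda_j&\Id\end{pmatrix}\begin{pmatrix}-c_ja_j^{-2}\Lambda_j&0\\0&M_j\end{pmatrix}\begin{pmatrix}\Id&0\\a_jY_j\Lambda_j&\Id\end{pmatrix}^T .
\end{aligned}
\end{equation}

We may replace the first matrix $U_i$ of each chain by $\Xi U_i$, where $\Xi$ is a diagonal sign matrix, without affecting Lemma \ref{lem:chain}. We claim that these signs can be chosen so that
\begin{equation}\label{flat}
\mx{Y_j}\leqslant\gamma/\sqrt{k_j}\qquad\text{for all }j .
\end{equation}
This is true for $j=0$. Assume it at the first level $i$ of a chain, and let $j$ be any level of that chain. We index the products $V^\pm$ by their levels and put $V^-_{ii}=U_i$. Up to sign, the rows of $Y_{j+1}$ are those of
$$U_jE_++\eta_j\Lambda_jU_jE_-,\qquad(V^+_{lj}+\eta_l\Lambda_lV^-_{lj})E_-\quad(i\leqslant l<j),\qquad b_iY_i\Xi V^-_{ij}E_- .$$
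By Lemma \ref{lem:chain} and $k_j'\leqslant4^sk_l$, the first two kinds have entries of modulus at most $(1+O(N\eps))/\sqrt{k_{j+1}}\leqslant\gamma/\sqrt{k_{j+1}}$. For the third kind, choose the signs independently and uniformly. Each entry of $Y_i\Xi V^-_{ij}$ is a sum of random signs, with coefficients whose squares add up to at most $2/k_j'$. By Hoeffding's inequality, its modulus exceeds $4\sqrt{N/k_j'}$ with probability at most $2n^{-4}$. The chain involves $O(n^2)$ such entries, so some choice of signs works for all of them. This proves \eqref{flat}.

By \eqref{double} and \eqref{flat}, $M_J=XDX^T$, where $D$ is diagonal with last entry $1$ and $X$ is unit lower triangular. The $k_j$ columns of $X$ that belong to level $j$ have entries of modulus at most $\tau_j$. The order of $M_J$ is $1+\sum_{j<J}k_j\leqslant(1-2/N)n$. Also $\mx{M_J}\leqslant\gamma|c_J|/\sqrt{k_{J-1}}$, so
$$\frac1{\mx{M_J}}\geqslant\frac{\sqrt{k_{J-1}}}{\gamma k_0}\prod_{j<J}\frac{\tau_jb_j\sqrt{k_j}}\gamma .$$
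We have $J+\log_2k_0=\log_2n-O(1/N)$ and $\log_2k_0=O(\ln N)$. Hence
$$\sum_{j<J}\log_2\sqrt{k_j}\geqslant\tfrac14\log_2^2n-\tfrac14\log_2n-O(\ln^2N).$$
Further, $k_{J-1}\geqslant n/4$, $\gamma^J=O(1)$, $\prod\tau_j\geqslant n^{\log_2\tau}N^{-O(1)}$ and $\prod b_j\geqslant\exp(-O(\ln^3N))$. Therefore
\begin{equation}\label{size}
1/\mx{M_J}\geqslant n^{\frac14\log_2n+\frac14+\log_2\tau}\exp(-O(\ln^3N)).
\end{equation}

\paragraph{The tridiagonal factor.}
Call a column of $X$ \emph{wide} if its level has $\tau_j=\tau$. There are at most $2n/(3N)$ wide columns. For each of them, repeat the row of $X$ with the same index directly below itself. The resulting matrix $\tilde X$ satisfies $\mx{\tilde XD\tilde X^T}=\mx{M_J}$. After its leading zeros, a wide column of $\tilde X$ has the form
$$\begin{pmatrix}1\\1\\z\end{pmatrix}=\begin{pmatrix}1\\-\alpha\\z/(\alpha+2)\end{pmatrix}+(1+\alpha)\begin{pmatrix}0\\1\\z/(\alpha+2)\end{pmatrix},\qquad\|z\|_\infty\leqslant\alpha(\alpha+2).$$
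Replace it by the two columns on the right, and replace its entry $d_{ii}$ in $D$ by the block
$$d_{ii}\begin{pmatrix}1&1+\alpha\\1+\alpha&(1+\alpha)^2\end{pmatrix}.$$
This gives $\tilde XD\tilde X^T=LTL^T$, of order less than $n$. Here $L$ is unit lower triangular with $|l_{ij}|\leqslant\alpha$, and $T$ is tridiagonal with last entry $1$. Bring the order up to $n$ by putting an identity block in front of $L$ and a zero block in front of $T$. Then $Le_1=e_1$ and $t_{11}=0$.

An arbitrarily small perturbation that keeps these two properties makes $|l_{ij}|<\alpha$ for $i>j$, makes every $t_{j+1,j}$ nonzero, and makes $T$ nonsingular. Then $A=LTL^T$ is nonsingular and indefinite. By induction on $j$, the pivot candidates at stage $j$ of Aasen's algorithm applied to $A$ are $l_{i,j+1}t_{j+1,j}$, $i\geqslant j+1$. So the algorithm makes no interchange and returns these factors $L$ and $T$. Combining \eqref{size} with Theorem \ref{th:upper}, we obtain our main result.

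\begin{theorem}\label{th:main}
For every fixed $\alpha\geqslant1$, in exact arithmetic and as $n\to\infty$,
$$g_n(\alpha)=n^{\frac14\log_2n+\frac14+\log_2(\alpha(\alpha+2))}\exp\!\big(O((\ln\ln n)^3)\big).$$
In particular, $g_n(1)=n^{\frac14\log_2n+\frac14+\log_23+o(1)}$. For every large $n$, the lower bound is realized by a nonsingular real symmetric indefinite matrix on which the algorithm makes no interchange.
\end{theorem}

For comparison, Gaussian elimination with rook pivoting writes a permuted nonsingular matrix as $LDU$, with $D$ diagonal and with unit triangular factors whose entries have modulus at most $1$.

\begin{corollary}
Under rook pivoting in exact arithmetic, the supremum of $\mx{D}/\mx{A}$ over nonsingular real matrices $A$ of order $n$ is $n^{\frac14\log_2n+\frac14}\exp(O((\ln\ln n)^3))$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Let $\mx{A}=1$. Order the rank one terms $d_{ii}L_{:,i}U_{i,:}$ by decreasing $|d_{ii}|$, and let $u_1\geqslant u_2\geqslant\cdots$ be the numbers $\ln|d_{ii}|$. By triangularity, the sum of the first $k$ terms has a principal minor of modulus $e^{u_1+\dots+u_k}$. Lemma \ref{lem:had} and \eqref{submult} then give \eqref{key} for all $k$, with $\tau_1=W=1$. The argument of Section \ref{sec:upper} yields the upper bound. For the lower bound, use $M_J=XDX^T$ with $\tau_j=1$ at every level, pad it to order $n$, and perturb it to remove zero pivots and ties.
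\end{proof}

\section{Conclusion}\label{sec:end}

For real matrices in exact arithmetic, we have determined the maximal growth factor of Aasen's algorithm, and of its threshold variant, up to a factor $\exp(O((\ln\ln n)^3))$. For the usual algorithm it is $n^{\frac14\log_2n+\frac14+\log_23+o(1)}$. This is far below $2^{n-1}$ for large $n$, and it exceeds the maximum for rook pivoting by the factor $n^{\log_23+o(1)}$. The implied constants in our proofs are very large, so the results give no new numerical bound for small orders. The value of $g_6(1)$ and the true size of the remaining factor $n^{o(1)}$ are left open.

\end{document}
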